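# A Short Proof of the Few-Shot Risk Formula in Overparameterized Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Narang, Gulluk, Oymak and Fazel design overparameterized representations for meta-learning by minimizing a closed-form expression for the few-shot risk. Their main theorem says that this expression is asymptotically exact. The proofs we know rest on the convex Gaussian min-max theorem or on deterministic equivalents for resolvents. This paper gives a proof that uses neither. An exact identity shows that the error on each feature is a rescaled copy of the error on pure noise, and three trace identities then determine both the scale and the noise error. The only concentration inequality used is Hanson–Wright. The argument gives relative error $O(\sqrt{\log n/n})$ with $n$ samples, for features with independent subGaussian coordinates, and needs no bound on the extreme weights or on the task covariance. For Gaussian features it also gives convergence of the expected risk. We correct the noise coefficient in the printed formula.

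## 1 Introduction

A meta-learner uses earlier tasks to build a representation, and then uses the representation to fit a new task from few samples. In the linear model of Sun et al. [1], the representation keeps $R$ of the $d$ features and gives them weights $\Lambda_1,\dots,\Lambda_R$. The new task is fitted to $n<R$ samples by minimum-norm interpolation.

The main theorem of [1] (Theorem 1, *asymptotic risk equivalence*) expresses the risk of this procedure through the numbers

$$\theta_i=\frac{\xi\Lambda_i^2}{1+\xi\Lambda_i^2},\qquad\text{where }\xi>0\text{ solves }\sum_{i=1}^R\theta_i=n. \tag{1.1}$$

Both the optimal representation and the end-to-end guarantee of [1] are derived from that formula. Its proof there quotes a limit theorem for the whole empirical distribution of the interpolator, which rests on the convex Gaussian min-max theorem (CGMT).

### 1.1 Our contributions

In the formula, the task variance in direction $i$ is multiplied by $(1-\theta_i)^2$ and by a common factor $n/(n-\|\theta\|^2)$. A proof has to answer two questions.

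> **Q1:** Why is the error in direction $i$ shrunk by $1-\theta_i$?
>
> **Q2:** Why are all directions, and the noise, amplified by the same factor $n/(n-\|\theta\|^2)$?

**Shrinkage.** Deleting feature $i$ produces a quadratic form $q_i$, and these forms are all nearly equal. A trace identity shows that they cannot all exceed $1$, nor all fall below $1$. This answers Q1 without any stability analysis of a fixed-point equation.

**Amplification.** To a model that lacks feature $i$, that feature is independent noise. The bias therefore needs no calculation of its own. The noise error is a ratio of two traces in which the only unknown quantity cancels. This answers Q2.

**A complete elementary proof.** These arguments make up Appendix A. They use no ridge parameter, limiting spectral law, differentiation of an approximation, or Gaussian comparison. They need one order-of-magnitude norm bound, which Appendix B proves together with the underlying singular value estimate. Appendix C passes to expectations. The representation-learning results of [1] (its Theorems 2 and 3) are separate, and we do not treat them.

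### 1.2 Related work

**Exact risk of interpolation.** The formula is well known. The distributional theorem used in [1] is developed by Chang et al. [2]. Wu and Xu [3], Hastie et al. [4] and Bach [5] derive the risk from random matrix theory. The most compact rigorous treatment we know is [5]. It starts from the generalized Marchenko–Pastur theorem, proves equivalents for products of two resolvents, and sends a ridge parameter to zero.

Cheng and Montanari [6] and Misiakiewicz and Saeed [7] obtain multiplicative bounds in much more general settings, by much longer arguments. Dereziński et al. [8] work at zero ridge with the Hanson–Wright inequality, as we do. They approximate the expected projection, whereas the risk here is quadratic in the projection.

**Deleting one feature.** Rank-one deletion combined with a trace identity is classical [9]. Bartlett et al. [10] and Tsigler and Bartlett [11] delete columns to estimate variance and bias up to constant factors. Our Observation 2 is an identity of the kind they use, and the split into large and small weights in Appendix B.2 follows [11].

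The closest argument to ours is that of Simon et al. [12]. They delete one eigenmode, fix the unknown constant by the trace identity that we use in Step 1, and note that noise behaves like an unlearnable mode. Their derivation is explicitly nonrigorous, and it obtains second moments by differentiating an approximate first moment. Our contribution is to assemble these ingredients into a short rigorous proof with the exact constant, in which Steps 2 and 3 replace that differentiation.

**Smallest singular values.** Lemma 3 is a standard type of estimate. Our proof is a simple block form of the distance method of Rudelson and Vershynin [13].

## 2 Problem Setup

We write $n$ for the few-shot sample size, called $n_2$ in [1]. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Data generation

**Definition 1 (Tasks, features and labels).** The task $\beta\in\mathbb R^d$ has mean zero and covariance $\Sigma_T$. A sample is

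$$x=\Sigma_F^{1/2}\tilde x,\qquad y=x^\top\beta+\sigma\tilde\varepsilon .$$

The coordinates of $(\tilde x,\tilde\varepsilon)$ are independent of each other and of $\beta$. Each has mean zero, variance one and subGaussian norm at most $\nu$.

Given $\beta$, we draw $n$ independent samples. Their features, labels and standardized noises form $X\in\mathbb R^{n\times d}$ and $\mathbf y,\tilde{\boldsymbol\varepsilon}\in\mathbb R^n$. The proof in [1] treats Gaussian features (its Assumption 5), which is a special case.

### 2.2 Few-shot training

**Definition 2 (Weighted interpolator).** The matrix $\Lambda\in\mathbb R^{d\times R}$ selects $R$ coordinates and weights them. We relabel coordinates so that its columns are $\Lambda_ie_i$ with $\Lambda_1\ge\dots\ge\Lambda_R\ge0$. The representation $\Sigma_F^{-1/2}\Lambda$ gives the estimator

$$\hat\beta=\Sigma_F^{-1/2}\Lambda\,\big(X\Sigma_F^{-1/2}\Lambda\big)^\dagger\,\mathbf y .$$

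As in [1, Eq. (3.1)], the risk averages over the task and a test sample:

$$\mathrm{risk}=\mathbb E_\beta\,(\hat\beta-\beta)^\top\Sigma_F(\hat\beta-\beta)+\sigma^2 .$$

It is a function of $X$ and $\tilde{\boldsymbol\varepsilon}$. We treat both this random variable and its expectation.

## 3 Noise as a Feature and Risk Equivalence

**Assumption 1 (Diagonal covariances).** $\Sigma_F\succ0$ and $\Sigma_T$ are diagonal.

Write the canonical task covariance as $\Sigma_F^{1/2}\Sigma_T\Sigma_F^{1/2}=\mathrm{diag}(s_1,\dots,s_d)$. We regard the noise as feature number $d+1$, and set

$$Z=\big[X\Sigma_F^{-1/2},\ \tilde{\boldsymbol\varepsilon}\big]=[z_1,\dots,z_{d+1}],\qquad s_{d+1}=\sigma^2 .$$

The entries of $Z$ are independent. Let $\lambda_i=\xi\Lambda_i^2$ for $i\le R$, and $\lambda_i=\theta_i=0$ for $i>R$. Thus $\theta_i=\lambda_i/(1+\lambda_i)$ for every $i$. Unless stated otherwise, $i$ ranges over $1,\dots,d+1$.

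| Full model | Model without feature $i$ |
|---|---|
| $D=\mathrm{diag}(\lambda_1,\dots,\lambda_{d+1})$ | $D_i=D-\lambda_ie_ie_i^\top$ |
| $K=ZDZ^\top=\sum_j\lambda_jz_jz_j^\top$ | $K_i=K-\lambda_iz_iz_i^\top$ |
| $W=DZ^\top K^{-1}$ | $W_i=D_iZ^\top K_i^{-1}$ |

*Table 1: Main notation.*

The matrices $K_i$ and $W_i$ do not depend on $z_i$, and row $i$ of $W_i$ is zero. Also, $K_{d+1}=K$ and $W_{d+1}=W$. The next two identities hold whenever every $K_i$ is invertible.

**Observation 1 (Risk by coordinates).** $\ \mathrm{risk}=\sum_i s_i\|e_i-Wz_i\|^2$.

To see this, put $b=(\Sigma_F^{1/2}\beta,\sigma)$. Then $\mathbf y=Zb$ and $W\mathbf y=(\Sigma_F^{1/2}\hat\beta,0)$. Hence $\mathrm{risk}=\mathbb E_\beta\|(I-WZ)b\|^2$, and $\mathbb E\,bb^\top=\mathrm{diag}(s_1,\dots,s_{d+1})$.

**Observation 2 (A deleted feature acts as noise).** *Let $q_i=z_i^\top K_i^{-1}z_i$ and $\ell_i=1/(1+\lambda_iq_i)$. Then*

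$$K^{-1}z_i=\ell_iK_i^{-1}z_i,\qquad \|e_i-Wz_i\|^2=\ell_i^2\big(1+\|W_iz_i\|^2\big). \tag{3.1}$$

The first identity follows from $KK_i^{-1}z_i=(1+\lambda_iq_i)z_i$. Multiplying it by $DZ^\top$ gives $Wz_i=\ell_iW_iz_i+(1-\ell_i)e_i$. So $e_i-Wz_i=\ell_i(e_i-W_iz_i)$, and $W_iz_i$ is orthogonal to $e_i$.

Our only other assumption concerns the weights whose rank is near $n$.

**Assumption 2 (Proportional regime).** There are constants $\bar\kappa,a\ge1$ and $\delta\in(0,1)$ such that, with $m=\lceil\delta n\rceil$,

$$n+m\le R\le d\le\bar\kappa n,\qquad 0<\Lambda_{n-m}\le a\,\Lambda_{n+m}.$$

More than $n$ weights are then positive, so (1.1) has a unique solution. Throughout, $c,C>0$ depend only on $\nu,\bar\kappa,a,\delta$ and may change from line to line. We take $n$ larger than such a constant, and put $\eta=\sqrt{\log n/n}$.

**Theorem 1 (Risk equivalence).** *Suppose Assumptions 1 and 2 hold. Let $\sigma_R^2=\sigma^2+\sum_{i=R+1}^ds_i$ and*

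$$f=\frac{n}{n-\|\theta\|^2}\Big(\sum_{i=1}^R(1-\theta_i)^2s_i+\sigma_R^2\Big). \tag{3.2}$$

1. *With probability at least $1-n^{-10}$, we have $|\mathrm{risk}-f|\le C\eta f$.*
2. *If the features are Gaussian, then $\mathbb E\,|\mathrm{risk}-f|\le C\eta f$.*

The proof of part 1 is in Appendix A. It shows that the two factors in (3.1) are close to $(1-\theta_i)^2$ and $n/(n-\|\theta\|^2)$. Part 2 is proved in Appendix C.

**Remark 1 (Recovering the theorem of [1]).** In [1], the ratios $d/n$ and $\kappa=R/n>1$ are fixed, and the empirical law of the weights converges to a law $\mu$. This law lives on $(0,\infty)$ (see Assumptions 4, 6 and 7 there). We need only $\kappa\,\mu(0,\infty)>1$, which is exactly the condition for the limiting form of (1.1) to have a solution.

Choose $\delta\in(0,1)$ and $a_1,a_2>0$ with $\kappa\,\mu(a_1,\infty)>1+\delta$ and $\kappa\,\mu[a_2,\infty)<1-\delta$. Weak convergence gives $a_1<\Lambda_{n+m}\le\Lambda_{n-m}<a_2$ for large $n$, so Assumption 2 holds. By Borel–Cantelli, $\mathrm{risk}=(1+o(1))f$ almost surely. For Gaussian features, also $\mathbb E\,\mathrm{risk}=(1+o(1))f$. Under either reading of the risk,

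$$\lim_{n\to\infty}\mathrm{risk}=\lim_{n\to\infty}f$$

whenever one of the two limits exists.

**Remark 2 (The noise coefficient).** Equation (3.3) of [1] prints $(\|\theta\|^2+1)\sigma_R^2$ in the numerator, where (3.2) has $n\sigma_R^2$. The printed expression cannot be the risk. With $\Sigma_T=0$, equal weights and $R=3n$, it tends to $\sigma^2/2$, although $\mathrm{risk}\ge\sigma^2$. Formula (3.2) agrees with the limit in Appendix B.3 of [1] and with [3].

The printed expression equals $f-\sigma_R^2+\sigma_R^2/(n-\|\theta\|^2)$. By (B.1) below, $n-\|\theta\|^2=\sum_i\theta_i(1-\theta_i)\ge cn$. So Theorem 1 also shows that the printed expression approximates $\mathrm{risk}-\sigma_R^2$ to within $C\eta f$.

**Remark 3 (The feature distribution).** The setup of [1] mentions general subGaussian features, although its proof assumes Gaussian ones. SubGaussianity alone does not suffice. Let $\tilde x$ equal $0$ or an $\mathcal N(0,2I)$ vector, each with probability $1/2$. Take $R=d=\kappa n$, $\Lambda=\Sigma_F=I$, $\Sigma_T=I/d$ and $\sigma=0$. Then $\mathrm{risk}=1-\mathrm{rank}(X)/d\to1-1/(2\kappa)$, whereas $f=1-1/\kappa$.

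Likewise, part 2 does not extend to all laws in Definition 1. Suppose the feature coordinates have a density that puts mass at least $1/\log(1/t)$ on $[-t,t]$ for all small $t$. Then $\mathbb E\|\tilde x\|^{-2}=\infty$. Interpolating the first sample $\tilde x_1$ forces $\|Wz_{d+1}\|\ge|\tilde\varepsilon_1|/\|\tilde x_1\|$, so the expected risk is infinite when $\sigma>0$.

## 4 Conclusion

The few-shot risk formula of [1] follows from deleting one feature at a time and comparing traces. The argument works directly with the interpolator at finite $n$, and it handles signal, discarded features and noise in one calculation. It relies on independent coordinates and proportional dimensions. For results beyond that setting, see [6, 7].

## A Analysis of the few-shot risk

### A.1 Concentration of three quadratic forms

We use the Hanson–Wright inequality [14, Theorem 1.1]. Let $z$ have independent coordinates with mean zero, variance one and subGaussian norm at most $C$. For any fixed matrix $B$ and any $t>0$,

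$$\mathbb P\big(|z^\top Bz-\operatorname{tr}B|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\Big\}\Big). \tag{A.1}$$

We also use the following bound, proved in Appendix B.

**Lemma 1.** *With probability at least $1-Ce^{-cn}$, every $K_i$ is invertible, $\|K_i^{-1}\|\le C/n$ and $\|W_i\|^2\le C/n$.*

**Lemma 2.** *With probability at least $1-n^{-10}$, for every $i$ the matrix $K_i$ is invertible and*

$$|q_i-\operatorname{tr}K^{-1}|\le C\eta,\qquad \big|\,n\|K_i^{-1}z_i\|^2-n\operatorname{tr}K^{-2}\big|\le C\eta,\qquad \big|\,\|W_iz_i\|^2-\|W\|_F^2\big|\le C\eta .$$

**Proof.** Let $B_i$ be one of the $n\times n$ matrices $K_i^{-1}$, $nK_i^{-2}$, $W_i^\top W_i$, and let $B$ be its counterpart in the full model. Condition on all columns except $z_i$. These columns determine $B_i$, and they determine whether the bounds of Lemma 1 hold at index $i$. If the bounds hold, then $\|B_i\|\le C/n$ and $\|B_i\|_F^2\le C/n$. By (A.1), $|z_i^\top B_iz_i-\operatorname{tr}B_i|\le C\eta$ except with probability $n^{-12}$. Take a union bound over the $3(d+1)$ choices and the failure event of Lemma 1.

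It remains to compare traces. The differences $K^{-1}-K_i^{-1}$ and $D-D_i$ have rank at most one. So $W-W_i$ has rank at most two, and $B-B_i$ has rank at most four. Since $B=B_{d+1}$, Lemma 1 gives $|\operatorname{tr}B-\operatorname{tr}B_i|\le4(\|B\|+\|B_i\|)\le C/n$. ∎

### A.2 Proof of Theorem 1, part 1

Work on the event of Lemma 2. Write $u\simeq v$ for $|u-v|\le C\eta v$. This relation is preserved by products, quotients and sums with nonnegative coefficients.

**Step 1: Shrinkage.** By (1.1) and (3.1),

$$\sum_i\frac{\lambda_i}{1+\lambda_i}=n=\operatorname{tr}(K^{-1}K)=\sum_i\lambda_iz_i^\top K^{-1}z_i=\sum_i\frac{\lambda_iq_i}{1+\lambda_iq_i}.$$

Each nonzero term on the right is strictly increasing in $q_i$, so $\min_iq_i\le1\le\max_iq_i$. All the $q_i$ are within $C\eta$ of $\operatorname{tr}K^{-1}$. Hence $\operatorname{tr}K^{-1}\simeq1$, and $q_i\simeq1$ for every $i$. It follows that

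$$\ell_i=\frac{1-\theta_i}{1+\theta_i(q_i-1)}\simeq1-\theta_i .$$

**Step 2: Amplification.** By Cauchy–Schwarz, $n\operatorname{tr}K^{-2}\ge(\operatorname{tr}K^{-1})^2\ge1/2$. The second estimate of Lemma 2 therefore gives $\|K_i^{-1}z_i\|^2\simeq\operatorname{tr}K^{-2}$. By (3.1) and Step 1,

$$\|K^{-1}z_i\|^2\simeq(1-\theta_i)^2\operatorname{tr}K^{-2}.$$

Expand $\|W\|_F^2$ by rows, and expand $\operatorname{tr}K^{-1}=\operatorname{tr}(K^{-1}KK^{-1})$ using the definition of $K$. Since $\lambda_i(1-\theta_i)=\theta_i$,

$$\|W\|_F^2\simeq\frac{\|W\|_F^2}{\operatorname{tr}K^{-1}}=\frac{\sum_i\lambda_i^2\|K^{-1}z_i\|^2}{\sum_i\lambda_i\|K^{-1}z_i\|^2}\simeq\frac{\sum_i\theta_i^2}{\sum_i\theta_i(1-\theta_i)}=\frac{\|\theta\|^2}{n-\|\theta\|^2}.$$

**Step 3: The risk.** By (3.1), the third estimate of Lemma 2, and Steps 1 and 2,

$$\|e_i-Wz_i\|^2=\ell_i^2\big(1+\|W_iz_i\|^2\big)\simeq(1-\theta_i)^2\big(1+\|W\|_F^2\big)\simeq\frac{n(1-\theta_i)^2}{n-\|\theta\|^2}.$$

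Multiply by $s_i$ and sum over $i$. By Observation 1, the left side becomes the risk. The right side becomes $f$, because $\theta_i=0$ for $i>R$ and $\sum_{i=R+1}^{d+1}s_i=\sigma_R^2$. ∎

## B Proof of the norm bounds

### B.1 Singular values

**Lemma 3.** *Let $G$ be a $p\times N$ matrix with $p+\delta n/2\le N\le\bar\kappa n+1$. Suppose its entries are independent, with mean zero, variance one and subGaussian norm at most $\nu$. With probability at least $1-Ce^{-cn}$, all $p$ singular values of $G$ lie in $[c\sqrt n,C\sqrt n]$.*

**Proof.** We use two textbook facts [15, Lemmas 5.2, 5.4 and 5.9].

- The unit sphere of $\mathbb R^k$ contains a set of at most $9^k$ points $v$ over which $\|A\|\le2\max_v|v^\top Av|$ for every symmetric $A$.
- A linear combination of entries of $G$ with a unit coefficient vector has subGaussian norm at most $C$.

Split the rows of $G$ into at most $C$ blocks $G_j$, each with at most $c_1n$ rows. Let $\Pi$ be an orthogonal projection of rank $r\ge\delta n/2$ that is independent of $G_j$. For a fixed unit vector $v$, the coordinates of $G_j^\top v$ are independent with variance one. So (A.1) gives $|v^\top G_j\Pi G_j^\top v-r|\le r/4$ except with probability $2e^{-cn}$. A union bound over the net gives

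$$\|G_j\Pi G_j^\top-rI\|\le r/2$$

except with probability $2\cdot9^{c_1n}e^{-cn}$. This is exponentially small if $c_1$ is a small enough constant.

Taking $\Pi=I$ gives $\|G\|^2\le\sum_j\|G_j\|^2\le Cn$. Next let $\Pi_j$ project onto the orthogonal complement of the rows outside block $j$. Its rank is at least $N-p\ge\delta n/2$. For any $v\in\mathbb R^p$ with blocks $v_j$,

$$\|G^\top v\|^2\ge\max_j\|\Pi_jG^\top v\|^2=\max_j\|\Pi_jG_j^\top v_j\|^2\ge\frac{\delta n}4\max_j\|v_j\|^2\ge cn\|v\|^2 .\qquad∎$$

### B.2 Proof of Lemma 1

The $\theta_i$ are nonincreasing, lie in $[0,1)$ and sum to $n$. Hence $(n+m)\theta_{n+m}\le n\le n-m+d\,\theta_{n-m}$. This gives $\lambda_{n+m}\le n/m$ and $\lambda_{n-m}\ge m/d$. Since $\lambda_{n-m}\le a^2\lambda_{n+m}$,

$$c\le\lambda_{n+m}\le\lambda_{n-m}\le C. \tag{B.1}$$

Let $J_0=\{1,\dots,n-m\}$, and let $J_i=\{1,\dots,n+m\}\setminus\{i\}$ for $i\ge1$. Write $Z_J$ for the submatrix with columns in $J$, and $s_{\min}$ for the smallest singular value. Define

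$$L=\max\Big\{1,\ \frac{\|Z\|}{\sqrt n},\ \max_{0\le i\le d+1}\frac{\sqrt n}{s_{\min}(Z_{J_i})}\Big\}.$$

Apply Lemma 3 to $Z$, to $Z_{J_0}^\top$, and to $Z_{J_i}$ for $i\ge1$. This shows that $L\le C$ with probability at least $1-Ce^{-cn}$. It remains to bound both norms in terms of $L$.

First, $K_i\succeq\lambda_{n+m}Z_{J_i}Z_{J_i}^\top$, so $\|K_i^{-1}\|\le CL^2/n$. If all weights are comparable, as in the proof in [1], the inequality $W_i^\top W_i\preceq\lambda_1K_i^{-1}$ now finishes the argument.

For general weights, take $w$ in the range of $D$. Write $w=w'+w''$, with $w'$ supported on $J_0$ and $w''$ supported off $J_0$. Then $\|w''\|^2\le\lambda_{n-m}\,w^\top D^\dagger w$, and

$$\|w'\|\le\frac L{\sqrt n}\|Zw'\|\le\frac L{\sqrt n}\|Zw\|+L^2\|w''\|.$$

Therefore

$$\|w\|\le\frac L{\sqrt n}\|Zw\|+CL^2\sqrt{w^\top D^\dagger w}. \tag{B.2}$$

For $w=W_iv$ we have $Zw=v$ and $w^\top D^\dagger w=v^\top K_i^{-1}v$. So (B.2) gives $\|W_i\|\le CL^3/\sqrt n$. ∎

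## C Proof of Theorem 1, part 2

We show that the exceptional event $\mathcal B$ of part 1 contributes little to the expectation. For Gaussian features, $L$ is finite almost surely.

**A bound on the risk.** Let $h=e_i-Wz_i$. By Appendix B.2, $\|h\|\le1+\|W\|\|Z\|\le CL^4$. If $\lambda_i>0$, then $h$ lies in the range of $D$ and $Zh=0$, so

$$h^\top D^\dagger h=h_i/\lambda_i-(Zh)^\top K^{-1}z_i\le\|h\|/\lambda_i .$$

Then (B.2) gives $\lambda_i\|h\|\le CL^4$. Thus $\|h\|\le CL^4/(1+\lambda_i)=CL^4(1-\theta_i)$ for every $i$. By Observation 1, $\mathrm{risk}\le CL^8f$ almost surely.

**A moment of $L$.** Let $G$ be $Z_{J_0}^\top$, or $Z_{J_i}$ with $i\ge1$. This is a standard Gaussian $p\times N$ matrix with $p\le n$ and $k:=N-p+1\ge m$. Each diagonal entry of $(GG^\top)^{-1}$ is the inverse squared distance from one row to the span of the others, so it has the law of $1/\chi^2_k$. By Minkowski's inequality,

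$$\mathbb E\,s_{\min}(G)^{-16}\le\mathbb E\big[\operatorname{tr}(GG^\top)^{-1}\big]^8\le p^8\,\mathbb E(\chi_k^2)^{-8}=\frac{p^8}{(k-2)(k-4)\cdots(k-16)}\le C .$$

Also $\mathbb E\|Z\|^{16}\le\mathbb E\|Z\|_F^{16}\le Cn^{16}$. Bounding the maximum that defines $L^{16}$ by a sum gives $\mathbb EL^{16}\le Cn^9$.

Since $\mathbb P(\mathcal B)\le n^{-10}$, part 1 and Cauchy–Schwarz give

$$\mathbb E\,|\mathrm{risk}-f|\le C\eta f+Cf\,\mathbb E\big[L^8\mathbf 1_{\mathcal B}\big]\le C\eta f+Cf\sqrt{n^9\cdot n^{-10}}\le C\eta f .\qquad∎$$
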